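\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\ds}{\,\mathrm{d}\boldsymbol{s}}
\newcommand{\sphere}{\mathcal{S}^2}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title[Spheres are Stationary for the TV of the Normal]{Stationarity of Spheres for the Total Variation of the Normal by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
	A short proof is given of the theorem of Bergmann, Herrmann, Herzog, Schmidt and Vidal-N\'u\~nez that spheres in $\R^3$ are stationary for the total variation of the normal with respect to smooth deformations, subject to an area constraint.
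	On surfaces diffeomorphic to a sphere, the Lagrangian is written as a constant plus the difference of two integrals of squares, both of which vanish on the given round sphere.
	The only geometric ingredient is the Gauss--Bonnet theorem, and no variation formula for the normal, the curvatures or the area is needed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Total variation (TV) regularization has been a standard tool in image reconstruction since \cite{RudinOsherFatemi1992}.
Bergmann, Herrmann, Herzog, Schmidt and Vidal-N\'u\~nez \cite{BHHSV} carried it over from images to shapes.
To a smooth closed surface $\Gamma \subset \R^3$ with outer unit normal $\bn$ they assign the \emph{total variation of the normal}
\begin{equation}
	\label{eq:TV}
	|\bn|_{TV(\Gamma)}
	\coloneqq
	\int_\Gamma g \ds,
	\qquad
	g \coloneqq \bigl( |(D_\Gamma \bn) \, \bxi_1|^2 + |(D_\Gamma \bn) \, \bxi_2|^2 \bigr)^{1/2}.
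\end{equation}
Here $D_\Gamma$ is the derivative along $\Gamma$, the vectors $\bxi_1, \bxi_2$ form an orthonormal basis of the tangent plane, and $|\cdot|$ is the Euclidean norm.

Since \eqref{eq:TV} decreases when $\Gamma$ is scaled down, one prescribes a value $A_0 > 0$ for the area $A(\Gamma)$.
This leads to the Lagrangian
\begin{equation}
	\label{eq:Lagrangian}
	\mathcal{L}(\Gamma,\mu)
	\coloneqq
	|\bn|_{TV(\Gamma)} + \mu \, \bigl( A(\Gamma) - A_0 \bigr).
\end{equation}
According to \cite[Theorem~3.6]{BHHSV}, a sphere of radius $r$ is a stationary point, with multiplier $\mu = -1/(\sqrt{2} \, r)$.

In this note we obtain this theorem from the fact that a non-negative differentiable function has derivative zero wherever it vanishes.
Three features distinguish the argument from the original one.
\begin{enumerate}
	\item
		No material derivative is evaluated and there is no integration by parts.
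	\item
		Arbitrary smooth deformations are treated at once, whether or not they act in normal direction.
	\item
		The multiplier is read off from an algebraic identity.
\end{enumerate}

The note is organized as follows.
Section~\ref{sec:TV} contains the identity and a discussion of related work.
The theorem is stated and proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusions} concludes.
No result of \cite{BHHSV} is used.

\section{Total Variation of the Normal}
\label{sec:TV}

This section fixes the notation and expresses \eqref{eq:TV} through two integrals of squares.
All facts about surfaces which we use can be found in \cite{DoCarmo1976}.

\subsection{Preliminaries}
\label{subsec:preliminaries}

Throughout, surfaces are smooth, compact, without boundary and embedded in $\R^3$.
The shape operator $S = D_\Gamma \bn$ is a self-adjoint map of each tangent plane into itself.
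Its eigenvalues $k_1, k_2$ are the principal curvatures, and $K = \det S = k_1 k_2$ is the Gaussian curvature.
The integrand in \eqref{eq:TV} is the Frobenius norm of $S$, so that
\begin{equation}
	\label{eq:g_squared}
	g^2 = \trace(S^2) = k_1^2 + k_2^2 = (k_1 - k_2)^2 + 2K.
\end{equation}
When $\Gamma$ is diffeomorphic to the unit sphere $\sphere$, the Gauss--Bonnet theorem \cite[Section~4-5]{DoCarmo1976} reads
\begin{equation}
	\label{eq:Gauss_Bonnet}
	\int_\Gamma K \ds = 4\pi.
\end{equation}
Our proof of stationarity requires \eqref{eq:Gauss_Bonnet} only for $K > 0$.
In this case it is a change of variables; see Appendix~\ref{sec:Gauss_map}.

\subsection{Relation to Quadratic Curvature Integrals}
\label{subsec:identity}

\begin{proposition}
	\label{proposition:identity}
	Suppose that $\Gamma$ is diffeomorphic to $\sphere$ and that $c \in \R$.
	Then
	\begin{equation}
		\label{eq:identity}
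		2c \, |\bn|_{TV(\Gamma)} - c^2 A(\Gamma)
		=
		8\pi + \int_\Gamma (k_1 - k_2)^2 \ds - \int_\Gamma (g - c)^2 \ds.
	\end{equation}
\end{proposition}
\begin{proof}
	Completing the square and using \eqref{eq:g_squared}, we find
	\begin{equation*}
		2cg - c^2 = g^2 - (g-c)^2 = 2K + (k_1 - k_2)^2 - (g-c)^2.
	\end{equation*}
	Now integrate over $\Gamma$ and insert \eqref{eq:Gauss_Bonnet}.
\end{proof}

\subsection{Comparison with Prior Work}
\label{subsec:comparison}

The relation $\int_\Gamma g^2 \ds = 8\pi + \int_\Gamma (k_1-k_2)^2 \ds$ behind \eqref{eq:identity} is classical.
It is the device by which Willmore \cite{Willmore1965} showed that round spheres minimize $\int_\Gamma H^2 \ds$ among surfaces of genus zero, where $H = (k_1+k_2)/2$.
What we add is the observation that completing a square transfers stationarity from $g^2$ to $g$ and produces the area term along the way.
We have not seen this argument applied to \eqref{eq:TV} before.

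The proof in \cite{BHHSV} starts from the material derivative of $\bn$.
It derives those of an orthonormal tangent frame and of $(D_\Gamma \bn) \, \bxi_i$, and then evaluates three integrals with the help of tangential Stokes formulas.
Alternatively, one can specialize the first variation of a general functional $\int_\Gamma \mathcal{E}(H,K) \ds$, see \cite[Theorem~1.1]{GruberTodaTran2019}, to $\mathcal{E} = (4H^2 - 2K)^{1/2}$.
That spheres are critical for such functionals, augmented by a suitable volume term, is noted in \cite[Section~2]{Gurses2014}.
One can also use that $g$ and $\sqrt{2} \, H$ agree to first order at a sphere and appeal to the first variation of $\int_\Gamma H \ds$; see \cite[Proposition~5.2]{DHMT2016}.
In each case the work lies in establishing a variation formula.
Another route is Palais' principle of symmetric criticality \cite{Palais1979}.
There one verifies that the shape derivative is a continuous linear functional on a space of vector fields, averages over the rotation group, and finds $\mu$ by a separate scaling argument.
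With \eqref{eq:identity} at hand, calculus in one variable along a single deformation suffices.

Stationarity is also a consequence of much deeper inequalities.
Minkowski's inequality $\int_\Gamma |H| \ds \ge (4\pi A(\Gamma))^{1/2}$ for convex surfaces \cite{Minkowski1903} has been extended to all closed embedded surfaces in recent preprints by Li and Li \cite{LiLi2026}, Fogagnolo and Mazzieri \cite{FogagnoloMazzieri2026}, and Luo and Wei \cite{LuoWei2026}.
Since $g \ge \sqrt{2} \, |H|$ holds with equality on spheres, their result implies that spheres are global minimizers of \eqref{eq:TV} for given area, as conjectured in \cite{BHHSV}.
We neither use nor reprove these inequalities.

\section{Analysis of the Total Variation of the Normal at Spheres}
\label{sec:analysis}

We first describe the admissible deformations and then turn to the theorem.

\subsection{Deformations of a Sphere}
\label{subsec:deformations}

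Let $\Gamma$ be a sphere of radius $r$, so that $k_1 = k_2 = 1/r$ and $g = \sqrt{2}/r$.
A \emph{smooth deformation} of $\Gamma$ is a family $\Gamma_\varepsilon = \bT_\varepsilon(\Gamma)$, where $(\varepsilon,\bs) \mapsto \bT_\varepsilon(\bs) \in \R^3$ is smooth on $(-\varepsilon_0,\varepsilon_0) \times \Gamma$ and $\bT_0(\bs) = \bs$.
This includes the perturbations of identity $\bT_\varepsilon(\bs) = \bs + \varepsilon \bV(\bs)$ by a smooth vector field $\bV$, which are the ones considered in \cite{BHHSV}.
For small $|\varepsilon|$ the map $\bT_\varepsilon$ is an embedding, and thus $\Gamma_\varepsilon$ is diffeomorphic to $\sphere$.

We regard quantities on $\Gamma_\varepsilon$ as functions of $(\varepsilon,\bs)$ by means of $\bT_\varepsilon$.
In any chart of $\Gamma$, the coefficients of both fundamental forms of $\Gamma_\varepsilon$ are smooth in $(\varepsilon,\bs)$.
Hence so are the area element, the matrix of $S$, and the functions $g^2 = \trace(S^2)$ and $(k_1-k_2)^2 = \trace(S^2) - 2 \det S$.
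By compactness, $g$ stays positive for small $|\varepsilon|$, and so it is smooth as well.
Consequently, each integral in \eqref{eq:identity}, taken over $\Gamma_\varepsilon$, is a smooth function of $\varepsilon$ near $0$.
Notice that no differentiability of the individual eigenvalues $k_1, k_2$ is required.

\subsection{Stationarity under an Area Constraint}
\label{subsec:stationarity}

\begin{theorem}[{\cite[Theorem~3.6]{BHHSV}}]
	\label{theorem:main}
	Suppose that $\Gamma \subset \R^3$ is a sphere of radius $r$ and that $\mu = -1/(\sqrt{2} \, r)$.
	Then every smooth deformation of $\Gamma$ satisfies
	\begin{equation}
		\label{eq:stationarity}
		\frac{\mathrm{d}}{\mathrm{d}\varepsilon}\Big|_{\varepsilon=0} \mathcal{L}(\Gamma_\varepsilon,\mu) = 0.
	\end{equation}
	In particular, $\Gamma$ is stationary for \eqref{eq:TV} among surfaces of the same area.
\end{theorem}
\begin{proof}
	Set $c \coloneqq \sqrt{2}/r$ and
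	\begin{equation*}
		P(\varepsilon) \coloneqq \int_{\Gamma_\varepsilon} (k_1 - k_2)^2 \ds,
		\qquad
		Q(\varepsilon) \coloneqq \int_{\Gamma_\varepsilon} (g - c)^2 \ds.
	\end{equation*}
	Both functions are smooth and non-negative near $\varepsilon = 0$.
	They vanish at $0$, because $k_1 = k_2$ and $g = c$ hold on $\Gamma$.
	Therefore $P'(0) = Q'(0) = 0$.
	Since $\mu = -c/2$, division of \eqref{eq:identity} by $2c$ gives
	\begin{equation*}
		\mathcal{L}(\Gamma_\varepsilon,\mu)
		=
		\frac{8\pi + P(\varepsilon) - Q(\varepsilon)}{2c} - \mu A_0,
	\end{equation*}
	and \eqref{eq:stationarity} follows.
	If $A(\Gamma_\varepsilon)$ is constant, or merely has derivative zero at $\varepsilon = 0$, then \eqref{eq:stationarity} says that $|\bn|_{TV(\Gamma_\varepsilon)}$ has derivative zero there.
\end{proof}

\begin{remark}
	The variant with a volume constraint mentioned in \cite{BHHSV} follows as well.
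	Let $\bV = \partial_\varepsilon \bT_\varepsilon|_{\varepsilon=0}$.
	At a sphere of radius $r$, the classical first variations of the enclosed volume and of the area are $\int_\Gamma \bV^\top \bn \ds$ and $\frac{2}{r} \int_\Gamma \bV^\top \bn \ds$, respectively.
	Hence \eqref{eq:stationarity} is equivalent to
	\begin{equation*}
		\frac{\mathrm{d}}{\mathrm{d}\varepsilon}\Big|_{\varepsilon=0} |\bn|_{TV(\Gamma_\varepsilon)}
		=
		\frac{\sqrt{2}}{r^2} \int_\Gamma \bV^\top \bn \ds,
	\end{equation*}
	and spheres are stationary for given volume, with multiplier $-\sqrt{2}/r^2$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have derived the stationarity of spheres for the total variation of the normal, under an area constraint and for smooth deformations, from the single identity \eqref{eq:identity}.
The two squares in this identity carry opposite signs, so it does not by itself yield minimality.
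For that stronger statement we refer the reader to the works quoted at the end of Section~\ref{subsec:comparison}.

\appendix
\section{The Gauss--Bonnet Formula for Positive Curvature}
\label{sec:Gauss_map}

For small $|\varepsilon|$, the surfaces $\Gamma_\varepsilon$ in Theorem~\ref{theorem:main} are connected and have $K > 0$.
For completeness we recall the standard proof of \eqref{eq:Gauss_Bonnet} in this situation.
The Gauss map $\bn \colon \Gamma_\varepsilon \to \sphere$ has Jacobian determinant $K$ and is therefore a local diffeomorphism.
As $\Gamma_\varepsilon$ is compact, $\bn$ is a covering map.
As $\Gamma_\varepsilon$ is connected and $\sphere$ is simply connected, it is a diffeomorphism.
The change of variables formula now gives $\int_{\Gamma_\varepsilon} K \ds = A(\sphere) = 4\pi$.

\end{document}
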